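# No Feature of Invariant Gaussian Images Is Slower Than the Best Linear or Energy Model, with an Application to Complex Cell Subunits

Claude

*Autonomous unpublished manuscript*

Sprekeler and Wiskott (2011) derived properties of complex cells from slowly varying quadratic forms with infinitely many linear subunits. We determine what can be gained by allowing arbitrary nonlinearities and what is lost by allowing only finitely many subunits. For Gaussian images whose statistics are invariant under the training transformations, every square-integrable feature without a linear component can be replaced by an energy model on the same inputs that is at least as slow. For non-Gaussian Lévy white noise with finite moments, in contrast, each additional polynomial degree can gain an unbounded factor. For stationary Gaussian images under translation alone, two subunits come within a factor of 2 of the optimum, and this factor is sharp. For Gaussian images with a $1/k^2$ power spectrum under translation, rotation, and zoom, we find the exact asymptotics, as $N\to\infty$, of the smallest Δ-value of any function of $N$ filters with spatial frequencies above $\kappa\geq1$. It is proportional to $\kappa/\sqrt N$ for $N\ll\kappa^2$ and to $1/\ln^2(N/\kappa^2)$ for $N\gg\kappa^2$.

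## 1 Introduction

Complex cells in primary visual cortex are commonly described by an energy model, in which the responses of linear subunits are squared and added. The classical model has two subunits (Adelson & Bergen, 1985), whereas recordings often reveal more (Rust, Schwartz, Movshon, & Simoncelli, 2005). A normative theory should say why the nonlinearity is a square and what additional subunits achieve.

One candidate is the slowness principle. Berkes and Wiskott (2005) obtained many properties of complex cells by applying slow feature analysis (SFA) to translating, rotating, and zooming images. Sprekeler and Wiskott (2011) explained these results by an eigenvalue equation built from the generators of the transformations. Their explicit solutions are assumed to be quadratic and translation invariant, so they involve infinitely many subunits. The authors argued heuristically that richer function spaces should leave the tuning unchanged, and they proposed such spaces as a subject for further study. If a unit sees the image through finitely many filters, however, the transformations generally do not map its function space into itself, and the eigenvalue equation no longer applies. It is then unclear whether a deep network could be much slower than every quadratic form.

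Existing results for unrestricted function spaces do not decide this. The maximal correlation between two *different* functions of jointly Gaussian vectors is attained by linear functions (Lancaster, 1957; Kolmogorov & Rozanov, 1960), but SFA applies the *same* function to successive frames. For independent Gaussian sources, the optimal functions are products of Hermite polynomials, and the slowest is linear (Sprekeler, Zito, & Wiskott, 2014; see also Klindt, LeCun, & Balestriero, 2026). That setting excludes the rotation of one filter into another on which complex cells rely. Torralba and Weiss (2026) showed that squared Fourier amplitudes optimize a contrastive loss when they are exactly invariant. For harder augmentations, they optimized within a quadratic architecture.

Here we show that for invariant Gaussian ensembles, no feature is slower than the best linear or energy model on the same filters. For finitely many filters with finite Δ-values, degree $2J$ suffices for the $J$ slowest features and can be necessary. We also show that no such bound on the degree holds for non-Gaussian Lévy white noise with finite moments. In the Gaussian case, the reduction to energy models then gives sharp bounds on the slowness attainable with a given number of filters, whatever processing follows them.

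Several tools come from operator theory. Taking the square root of a reduced density operator is a known way to obtain almost invariant Hilbert–Schmidt operators (Bekka, 1990). We combine inequalities going back to Wigner and Yanase (1963) and Araki and Yamagami (1981) to show that for Gaussian features this step loses nothing. The asymptotic analysis uses the coherent-state symbols of Berezin (1972). Recent Faber–Krahn inequalities in phase space (Nicola & Tilli, 2022; Abreu, 2026) are related, but they bound concentration on a set, whereas we bound derivatives at a given rank. Inverse squared logarithms are familiar from spectral profiles of solvable groups (Coulhon, Grigor'yan, & Pittet, 2001).

Section 2 recalls the optimization problem, and section 3 treats the choice of the nonlinearity. Section 4 turns to the number of subunits. The longest proof is given in the appendix.

## 2 Slow Feature Analysis

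A feature is an instantaneous function $g$ of the input. Its Δ-value is the mean squared temporal derivative of its output, divided by the variance of the output. Given a space of zero-mean features, SFA chooses $g_1,\dots,g_J$ in turn, each with unit variance and with the smallest Δ-value among the features uncorrelated with its predecessors (Wiskott & Sejnowski, 2002).

We adopt the setting of Sprekeler and Wiskott (2011). The input moves under continuous transformations that preserve its distribution, with velocities independent of the current input. After diagonalizing the second moments of the velocities and absorbing them into the generators, we have one-parameter groups $T_1(s),\dots,T_d(s)$ acting orthogonally on features, and

$$
\Delta(g)=\frac{D(g)}{\operatorname{Var}g},\qquad D(g)=\sum_{\alpha=1}^d\lim_{s\to0}\frac{\|T_\alpha(s)g-g\|^2}{s^2}.\tag{2.1}
$$

The norm belongs to the scalar product $(g,g')=\mathbb E[gg']$. By the spectral theorem, the limits exist in $[0,\infty]$.

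## 3 Theory

### 3.1 Assumptions and Notation

*3.1.1 Filters.* Except in section 3.4, the image $x$ is centered and Gaussian. We write $x(f)$ for the response of a linear filter $f$. The filters form a real separable Hilbert space $H$ with scalar product $\mathbb E[x(f)x(f')]$. A linear image transformation that preserves the ensemble acts on $H$ by an orthogonal operator $U$. It acts on features by the operator $T_U$ that replaces each $x(f)$ by $x(Uf)$. The groups in equation 2.1 come from $U_\alpha(s)=e^{sA_\alpha}$, with anti-self-adjoint generators $A_\alpha$.

A unit has access to a closed subspace $W\neq\{0\}$ of $H$, such as the span of the pixels in a patch. Let $\mathcal F(W)$ be the space of all zero-mean, square-integrable functions of the responses $x(f)$, $f\in W$. We do not assume that the transformations preserve $W$.

*3.1.2 Hermite Components.* The Wiener chaos decomposition (Janson, 1997) identifies $\mathcal F(W)$ isometrically with the sum of symmetric tensor powers $\bigoplus_{n\ge1}\operatorname{Sym}^nW$. On the component of degree $n$, the operator $T_U$ acts as $U^{\otimes n}$. Both the variance and $D$ are therefore sums over degrees. We call the component of degree 1 the linear component. It vanishes, for example, if the feature is unchanged by contrast reversal.

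*3.1.3 Energy Models.* A component of degree 2 is a symmetric Hilbert–Schmidt operator $B=\sum_i\mu_i f_i\otimes f_i$ with orthonormal $f_i\in W$. The associated feature is

$$
q_B=\frac1{\sqrt2}\sum_i\mu_i\left(x(f_i)^2-1\right),\qquad (q_B,T_Uq_B)=\operatorname{tr}(BUBU^*).\tag{3.1}
$$

We call $q_B$ an *energy model* if $B\ge0$. Its number of *subunits* is the rank of $B$. Operator norms are Hilbert–Schmidt norms unless marked "op". We write $D(B)$ for $D(q_B)$ and extend this notation to complex operators through the action $B\mapsto UBU^*$.

### 3.2 Domination by Energy Models

For positive trace-class operators, let $\operatorname{aff}(\rho,\rho')=\operatorname{tr}(\rho^{1/2}\rho'^{1/2})$. We use the following known fact (Lieb, 1973; Uhlmann, 1977). If $\tau,\tau'$ are positive trace-class operators on a tensor product of two Hilbert spaces, and $\operatorname{tr}_2$ is the partial trace over the second factor, then

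$$
\operatorname{aff}(\tau,\tau')\le\operatorname{aff}(\operatorname{tr}_2\tau,\operatorname{tr}_2\tau').\tag{3.2}
$$

**Theorem 1.** *Let $x$ be Gaussian, and let $0\ne g\in\mathcal F(W)$ have no linear component. There is an energy model $q_B\in\mathcal F(W)$ with the same variance such that*

$$
|(g,T_Ug)|\le(q_B,T_Uq_B)\quad\text{for every orthogonal operator }U\text{ on }H.\tag{3.3}
$$

*In particular, $\Delta(q_B)\le\Delta(g)$. For an arbitrary nonzero feature in $\mathcal F(W)$, some linear feature or some energy model in $\mathcal F(W)$ is at least as slow.*

**Proof.** Put $K'=\bigoplus_{n\ge0}H^{\otimes n}$ and $K=H\otimes K'$. All components of $g$ have degree at least 2, so $g$ is a vector in $H\otimes H\otimes K'$ that is symmetric in the first two factors. Regard it as a Hilbert–Schmidt operator $X:K\to H$, and set

$$
\rho=XX^*,\qquad\tau=X^*X,\qquad B=\rho^{1/2}.
$$

The range of $B$ lies in $W$, and $\|B\|=\|g\|$. The symmetry in the first two factors gives $\operatorname{tr}_2\tau=\rho$. Let primes mark the corresponding objects for $T_Ug$. Then $\operatorname{tr}_2\tau'=\rho'=U\rho U^*$.

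The singular value decomposition gives $X=\rho^{1/4}S\tau^{1/4}$ with a partial isometry $S$, and likewise for $X'$. By the Cauchy–Schwarz inequality and equation 3.2,

$$
\begin{aligned}
|(g,T_Ug)|&=\left|\operatorname{tr}\left(S^*\rho^{1/4}\rho'^{1/4}S'\,\tau'^{1/4}\tau^{1/4}\right)\right|\\
&\le\|\rho^{1/4}\rho'^{1/4}\|\,\|\tau'^{1/4}\tau^{1/4}\|\\
&=\operatorname{aff}(\rho,\rho')^{1/2}\operatorname{aff}(\tau,\tau')^{1/2}\\
&\le\operatorname{aff}(\rho,\rho')=\operatorname{tr}(BUBU^*).
\end{aligned}
$$

This is equation 3.3. Since $\|T_Ug-g\|^2=2\|g\|^2-2(g,T_Ug)$, it implies $D(q_B)\le D(g)$. Finally, the Δ-value of an arbitrary feature is a weighted mean of the Δ-values of its linear component and of the remainder. ∎

The energy model depends only on $g$ and the image statistics. One replacement therefore works for all velocities, and also for finite time steps.

### 3.3 The Degree of the Subsequent Features

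Theorem 1 does not preserve decorrelation, so the later outputs of SFA can have higher degree. Their degree is nevertheless bounded independently of the dimension of the input.

**Theorem 2.** *Let $x$ be Gaussian, and let $W$ be finite-dimensional and contained in the domains of the generators. The SFA problem for $J$ outputs in $\mathcal F(W)$ has a solution consisting of polynomials of degree at most $2J$. For every $J$, there is an example in which the last output must have degree $2J$.*

**Proof.** Let $\lambda_n$ be the minimum of Δ on $\operatorname{Sym}^nW$. We claim that

$$
\lambda_n\ge\lambda_{2k}\qquad\text{for }n\ge2k\ge2.\tag{3.4}
$$

We use the standard relation between even tensor powers and moments of matrix products (Protasov, 1997). Let $P$ project onto $W$, and let $M=PU_\alpha(\pm s)|_W$, with $\alpha$ and the sign chosen uniformly at random. The operator $R_n=\mathbb E M^{\otimes n}$ on $\operatorname{Sym}^nW$ is symmetric, and equation 2.1 gives

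$$
\|R_n\|_{\rm op}=1-\frac{s^2}{2d}\lambda_n+o(s^2).\tag{3.5}
$$

Let $\Pi$ be a product of $t$ independent copies of $M$, and let $e_i$ be an orthonormal basis of $W$. Put $\iota=\sum_ie_i\otimes e_i$. Because $\Pi$ is a contraction,

$$
\begin{aligned}
\|R_n\|_{\rm op}^t\le\mathbb E\|\Pi\|_{\rm op}^{2k}&\le C\sum_i\mathbb E\|\Pi e_i\|^{2k}\\
&=C\sum_i\left(\iota^{\otimes k},R_{2k}^t\,e_i^{\otimes2k}\right)\le C'\|R_{2k}\|_{\rm op}^t.
\end{aligned}
$$

The constants do not depend on $t$, so $\|R_n\|_{\rm op}\le\|R_{2k}\|_{\rm op}$. Equation 3.5 now yields the claim.

Thus $\lambda_2\le\lambda_4\le\dots\le\lambda_{2J}\le\lambda_n$ for every $n>2J$. The quadratic form $D$ has at least $J$ eigenvalues not exceeding $\lambda_{2J}$ in degrees up to $2J$, and none below $\lambda_{2J}$ in higher degrees. Its $J$ lowest eigenfunctions in degrees up to $2J$ therefore solve the problem.

For the example, regard $H=\mathbb C^2$ as a real space and take $W=\mathbb C\times\{0\}$, with

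$$
A_1(z,z')=(i\Omega z,0),\qquad A_2(z,z')=(-z',z).
$$

On $\operatorname{Sym}^nW$, the eigenvalues of $D$ are $\Omega^2m^2+n$, where $m=-n,-n+2,\dots,n$ is the angular frequency. If $\Omega^2>2J$, the $J$ smallest eigenvalues are simple and belong to $m=0$ and $n=2,4,\dots,2J$. ∎

### 3.4 Non-Gaussian Images

Consider a centered Lévy white noise on $\mathbb R^2$ with finite moments of all orders. It consists of Gaussian white noise of variance $\sigma_0^2\ge0$ and compensated Poisson impulses, whose amplitudes have intensity measure $\nu$ on $\mathbb R\setminus\{0\}$. The joint cumulant of $x(h_1),\dots,x(h_p)$, for $p\geq2$, is

$$
\left(\sigma_0^2\,\mathbf 1_{p=2}+\int a^p\,\nu(\mathrm da)\right)\int h_1\cdots h_p\,\mathrm d^2r.\tag{3.6}
$$

Any admixture of impulses, however weak, removes the bound on the degree.

**Theorem 3.** *Let $x$ be such a noise with $\nu\neq0$, and let the transformations be the translations. For every $n\ge1$ and $K>0$, there are smooth, compactly supported filters $f_1,f_2$ such that every nonconstant polynomial $g$ of degree at most $n$ in $x(f_1),x(f_2)$ satisfies*

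$$
\Delta(g)>K\,\Delta\big(x(f_1)^nx(f_2)\big).
$$

**Proof.** Fix $f=(f_1,f_2)$ and use the shrunken filters $f(\mathbf r/\delta)$. Let $P$ be a polynomial with $P(0)=0$ and linear part $P_1$. When moments are expanded in cumulants, each cumulant contributes a factor $\delta^2$, so the terms with a single cumulant dominate. Each spatial derivative contributes $\delta^{-1}$. With unit velocities, $\delta^{-2}\operatorname{Var}P$ and $D(P)$ therefore converge as $\delta\to0$ to

$$
\begin{aligned}
V_f(P)&=\sigma_0^2\int P_1(f)^2\,\mathrm d^2r+\iint P(af)^2\,\nu(\mathrm da)\,\mathrm d^2r,\\
D_f(P)&=\sigma_0^2\int|\nabla_{\mathbf r} P_1(f)|^2\,\mathrm d^2r+\iint|\nabla_{\mathbf r}P(af)|^2\,\nu(\mathrm da)\,\mathrm d^2r.
\end{aligned}
$$

Choose a nonzero smooth bump $w\ge0$ and set

$$
f(\mathbf r)=w(\mathbf r)\left(e^{\sin\Lambda r_1},e^{-n\sin\Lambda r_1}\right).
$$

For $P=y_1^ny_2$, we have $P(af)=(aw)^{n+1}$, so $D_f/V_f$ is independent of $\Lambda$.

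On polynomials of degree at most $n$, the form $V_f$ is bounded uniformly in $\Lambda$. Put $L=y_1\partial_{y_1}-ny_2\partial_{y_2}$. As $\Lambda\to\infty$, the second term of $\Lambda^{-2}D_f(P)$ tends to

$$
\frac1{2\pi}\int_0^{2\pi}\!\!\iint\cos^2s\,\left[(LP)\left(awe^{\sin s},awe^{-n\sin s}\right)\right]^2\nu(\mathrm da)\,\mathrm d^2r\,\mathrm ds.
$$

If this is zero, $LP$ vanishes on an open set and hence everywhere. But $L$ multiplies $y_1^iy_2^j$ by $i-nj$, which is nonzero for $1\le i+j\le n$. The limiting form is thus positive definite, and $D_f/V_f\ge c\Lambda^2$ for large $\Lambda$, uniformly over these polynomials. Choose first $\Lambda$ large and then $\delta$ small. ∎

Sprekeler and Wiskott (2011) showed that higher-order statistics are irrelevant on function spaces that the transformations preserve. Theorems 1 and 3 show that this independence cannot be extended to arbitrary finite sets of filters.

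## 4 An Application to the Subunits of Complex Cells

### 4.1 Translation

Let $x$ be stationary and Gaussian with spectral measure $S$, and let the transformations be translations with unit velocities. The complexification of $H$ is $L^2(S)$. An operator with kernel $B(\mathbf k,\mathbf k')$ has

$$
D(B)=\iint|\mathbf k-\mathbf k'|^2|B(\mathbf k,\mathbf k')|^2\,S(\mathrm d\mathbf k)\,S(\mathrm d\mathbf k').\tag{4.1}
$$

**Theorem 4.** *In this setting, let $W$ be finite-dimensional and contained in the domains of the generators, and let $\Delta_W$ be the minimum of Δ on $\mathcal F(W)$. Some energy model in $\mathcal F(W)$ with at most two subunits has $\Delta\le2\Delta_W$. The factor 2 cannot be lowered, even if arbitrary functions of two filters from $W$ are admitted.*

**Proof.** There are a unit vector $\psi$ in the complexification of $W$ and a frequency $\mathbf c$ such that

$$
\int|\mathbf k-\mathbf c|^2|\psi(\mathbf k)|^2\,S(\mathrm d\mathbf k)\le\Delta_W.
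$$

Indeed, by theorem 1 the minimum is attained by a linear feature or an energy model. In the first case take its filter and $\mathbf c=0$. In the second, equation 4.1 shows that a suitable normalized column $B(\cdot,\mathbf c)$ will do.

By equation 4.1, $D(\psi\psi^*)$ is twice the variance of $\mathbf k$ under $|\psi|^2S$, so it is at most $2\Delta_W$. Let $\bar\psi$ be the conjugate filter, and put $B=(\psi\psi^*+\bar\psi\bar\psi^*)^{1/2}$. This operator is real, has rank at most 2, and satisfies $\|B\|^2=2$. Applying equation 3.2 to the block-diagonal operator $\psi\psi^*\oplus\bar\psi\bar\psi^*$ and its translates gives

$$
D(B)\le D(\psi\psi^*)+D(\bar\psi\bar\psi^*)\le4\Delta_W.
$$

For sharpness, take $2\pi$-periodic white noise in one coordinate $r$, and fix $0<\epsilon<1/2$. Choose a real trigonometric polynomial $p$ with $p(0)=0$ and

$$
\int_0^{2\pi}\left((p^2)'\right)^2\mathrm dr<\left(\tfrac14+\epsilon\right)\int_0^{2\pi}p^4\,\mathrm dr.
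$$

This is possible because such squares $p^2$ approximate $\sin(r/2)$ in $H^1(0,2\pi)$. Let $\Pi_M$ project onto the frequencies $|m|\le M$, and put $B_0=p\,\Pi_Mp$. In the Fourier basis, $B_0$ is banded with bounded entries, and all but $O(1)$ of its nonzero rows agree with those of multiplication by $p^2$. Hence $D(B_0)<(\frac14+\epsilon)\|B_0\|^2$ for large $M$.

Fix such an $M$, and let $V$ be the range of $B_0$. For a large integer $\Lambda$, let $W$ have complexification $e^{i\Lambda r}V\oplus e^{-i\Lambda r}\bar V$. The real operator $B_0\oplus\bar B_0$ shows that $\Delta_W<\frac14+\epsilon$.

Suppose that along a sequence $\Lambda\to\infty$, some function of two filters from $W$ has $\Delta\le\frac12-\epsilon$. The minimal Δ-value of linear features diverges, so theorem 1 gives unit-norm energy models of rank at most 2 with the same bound. By equation 4.1, their off-diagonal blocks are $O(1/\Lambda)$, while $D$ on the diagonal blocks does not depend on $\Lambda$. A subsequence therefore converges to an operator $B_1\oplus\bar B_1$ of rank at most 2. Thus $B_1$ is a multiple of $\psi\psi^*$ for a unit vector $\psi\in V$, and $D(\psi\psi^*)\le\frac12-\epsilon$. However, $\psi(0)=\psi(2\pi)=0$, so Wirtinger's inequality gives

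$$
D(\psi\psi^*)=2\min_{c\in\mathbb R}\int_0^{2\pi}\left|(e^{-icr}\psi)'\right|^2\mathrm dr\ge\tfrac12.
$$

This is a contradiction. For large $\Lambda$, two filters therefore lose a factor of at least $(\frac12-\epsilon)/(\frac14+\epsilon)$. ∎

### 4.2 Translation, Rotation, and Zoom

We now use the three transformations of Berkes and Wiskott (2005). The image is Gaussian with power spectrum $1/|\mathbf k|^2$, which is invariant under all of them. In log-polar coordinates $\mathbf k=e^t(\cos\phi,\sin\phi)$, the variance of a filter response is $\int|\hat f|^2\,\mathrm dt\,\mathrm d\phi$. The generators are

$$
ivk_1,\qquad ivk_2,\qquad\omega\,\partial_\phi,\qquad\zeta\,\partial_t,\tag{4.2}
$$

where $v,\omega,\zeta>0$ are the root mean square velocities of translation (per coordinate), rotation, and zoom.

A unit could make translation irrelevant by blurring the image more and more. We therefore fix a lowest spatial frequency $\kappa$. Let $\mathcal F_{N,\kappa}$ be the set of nonzero features that lie in $\mathcal F(W)$ for some $W$ of dimension at most $N$ whose filters satisfy $\hat f(\mathbf k)=0$ for $|\mathbf k|<\kappa$. The filters and the nonlinearity are otherwise free.

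The first result says that each filter supplies at most a fixed volume of invariance in the transformation group. We write the elements of the group as $(U\hat f)(t,\phi)=e^{-i\mathbf k\cdot\mathbf b}\hat f(t+s,\phi-\theta)$, with Haar measure $\mathrm dU=e^{-2s}\,\mathrm d^2b\,\mathrm ds\,\mathrm d\theta$.

**Theorem 5.** *For Gaussian images with spectrum $1/|\mathbf k|^2$, every unit-variance $g\in\mathcal F_{N,\kappa}$ without a linear component satisfies*

$$
\int|(g,T_Ug)|\,\mathrm dU\le\frac{4\pi^2N}{\kappa^2}.\tag{4.3}
$$

*The constant is sharp for every $N$ and $\kappa$.*

**Proof.** Plancherel's theorem in $\mathbf b$, followed by integration over $s$ and $\theta$, gives the usual identity for the continuous wavelet transform:

$$
\int|(f',Uf)|^2\,\mathrm dU=4\pi^2\|f'\|^2\int|\hat f|^2e^{-2t}\,\mathrm dt\,\mathrm d\phi.
$$

By theorem 1, the integrand in equation 4.3 is at most $\sum_{i,j}\mu_i\mu_j|(f_i,Uf_j)|^2$, with at most $N$ positive weights satisfying $\sum\mu_i^2=1$. The integral is thus at most $4\pi^2\kappa^{-2}(\sum\mu_i)^2\le4\pi^2N/\kappa^2$. Equality is approached by an energy model with $N$ equal weights and filters in a thin annulus just above $\kappa$. ∎

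The ratio $N/\kappa^2$ also governs the optimal Δ-value,

$$
\Delta(N,\kappa)=\inf\{\Delta(g):g\in\mathcal F_{N,\kappa}\}.
$$

Let $j\approx3.8317$ be the first positive zero of the Bessel function $J_1$.

**Theorem 6.** *Consider Gaussian images with spectrum $1/|\mathbf k|^2$ and fixed $v,\omega,\zeta>0$. Let $N\to\infty$, where $\kappa\ge1$ may depend on $N$.*

*(a) If $N/\kappa^2\to0$, then*

$$
\Delta(N,\kappa)=(1+o(1))\,\frac{j^2}{2}\,v\sqrt{\omega\zeta}\;\frac{\kappa}{\sqrt N}.\tag{4.4}
$$

*(b) If $N/\kappa^2\to\infty$, then*

$$
\Delta(N,\kappa)=(1+o(1))\,\frac{4\pi^2\zeta^2}{\ln^2(N/\kappa^2)}.\tag{4.5}
$$

*In both cases, energy models attain the asymptotic value.*

The proof is in the appendix. It represents an energy model with $N$ subunits by a function supported on volume about $N$ in a four-dimensional phase space. For small volumes, the best support is a pair of ellipsoids. For large volumes, all orientations can be covered, and the remaining cost comes from the finite range of scales. Each further octave then requires about four times as many subunits.

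## 5 Discussion

### 5.1 The Role of the Nonlinearity

For the slowest feature of an invariant Gaussian ensemble, the restriction to polynomials of degree 2 costs nothing. A hierarchical network that reads the same filters cannot improve on it. Conversely, under the assumptions of section 2, a feature that is strictly slower than all such polynomials certifies that the ensemble is not Gaussian. Theorem 3 shows that the gain can then be arbitrarily large, although its filters are designed for this purpose.

### 5.2 The Number of Subunits

Sprekeler and Wiskott (2011) identified the noncommutativity of the generators as the obstacle to a general solution. Theorems 4 and 6 show how different the two situations are. With translations alone, two subunits suffice up to a factor of 2. With rotation and zoom added, no fixed number suffices up to any constant factor. For fixed $\kappa$, reaching a small Δ-value $\delta$ requires

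$$
N=\exp\left((2\pi+o(1))\,\zeta/\sqrt\delta\right)
$$

filters, regardless of the subsequent processing.

### 5.3 Experimental Predictions

The asymptotically optimal units constructed for equation 4.4 have half-widths close to $\omega R$ in orientation and $\zeta R$ in log frequency, where $R^4\sim4N/(v^2\kappa^2\omega\zeta)$. Their bandwidths thus have the ratio $\omega/\zeta$. This gives a quantitative form to the dependence of tuning on velocity that Sprekeler and Wiskott (2011) proposed. The construction also suggests that at a given preferred frequency, both bandwidths grow as the fourth root of the number of subunits.

### 5.4 Future Work

We have not proved that all nearly optimal units have the shape just described, nor determined the constant when $N/\kappa^2$ has a positive finite limit. Theorem 6 is asymptotic, whereas cortical cells have few subunits, so exact values for small $N$ would be useful. It also remains open which non-Gaussian image models satisfy the comparison of Δ-values in theorem 1 up to a constant factor.

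## Appendix: Proof of Theorem 6

Constants $C$ may depend on $v,\omega,\zeta$, but not on $N$ or $\kappa$.

### A.1 Kernels and Symbols

Write $y=(t,\phi)$ for a point of the cylinder $\mathcal C=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Complex filters form $L^2(\mathcal C)$, and real filters satisfy $\hat f(t,\phi+\pi)=\overline{\hat f(t,\phi)}$. We regard a kernel $B(y+u,y)$ as a function of $(y,u)\in\mathcal C\times\mathbb R^2$, set to zero unless $u_2\in(-\pi,\pi]$. With derivatives taken at fixed $u$,

$$
D(B)=\zeta^2\|\partial_tB\|^2+\omega^2\|\partial_\phi B\|^2+v^2\big\|\,|\mathbf k-\mathbf k'|B\big\|^2,\tag{A.1}
$$

where the frequencies $\mathbf k,\mathbf k'$ of the two arguments satisfy

$$
|\mathbf k-\mathbf k'|^2=4|\mathbf k||\mathbf k'|\left(\sinh^2\frac{u_1}2+\sin^2\frac{u_2}2\right).\tag{A.2}
$$

The ratio of this expression to $|\mathbf k||\mathbf k'||u|^2$ is at least $4/\pi^2$, is bounded for $|u|\le2$, and tends to 1 as $u\to0$.

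A *symbol* is a function $\sigma(y,p)$ on $\mathcal C\times\mathbb R^2$, with measure $\mathrm d\mu=\mathrm dy\,\mathrm dp/4\pi^2$. It is *even* if $\sigma(t,\phi+\pi,-p)=\sigma(t,\phi,p)$. For $K>0$, put

$$
D_K(\sigma)=\zeta^2\|\partial_t\sigma\|^2+\omega^2\|\partial_\phi\sigma\|^2+v^2K^2\|\nabla_p\sigma\|^2.\tag{A.3}
$$

The isometry $\check\sigma(y,u)=\int\sigma(y,p)e^{ip\cdot u}\,\mathrm dp/4\pi^2$ identifies symbols with functions of $(y,u)$ as well, and $\|\nabla_p\sigma\|=\|\,|u|\check\sigma\|$. The *size* of an operator is its rank. The size of a symbol is $\mu\{\sigma\neq0\}$.

Let $\varepsilon=\kappa^{-1/2}\le1$. Dilate a fixed smooth, nonnegative bump to obtain a function $\eta$ of unit $L^2$ norm supported in $|z|\le\varepsilon$. Define $\eta_{y,p}(y+z)=e^{ip\cdot z}\eta(z)$ and

$$
Q\sigma=\int\sigma(y,p)\,\eta_{y,p}\eta_{y,p}^*\,\mathrm d\mu,\qquad(Q^*B)(y,p)=(\eta_{y,p},B\eta_{y,p}).
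$$

These maps are mutually adjoint and preserve positivity. They exchange the constant 1 with the identity, integrals with traces, and even real-valued symbols with real symmetric operators. Integration over $p$ gives

$$
\begin{aligned}
(Q\sigma)(y+u,y)&=\int\check\sigma(y-z,u)\,\eta(z+u)\eta(z)\,\mathrm dz,\\
(Q^*B)^{\vee}(y,u)&=\int B(y+z+u,y+z)\,\eta(z+u)\eta(z)\,\mathrm dz.
\end{aligned}\tag{A.4}
$$

For each $u$, both maps are thus convolutions in $y$ with a nonnegative measure supported in $|z|\le\varepsilon$. Its mass $m(u)$ vanishes for $|u|>2\varepsilon$ and satisfies $0\le1-m(u)\le C|u|/\varepsilon$. Both maps are therefore contractions that commute with $\nabla_y$ and with multiplication by functions of $u$. If $Y$ is the image of $X$ under either map, then

$$
\|Y-X\|\le\varepsilon\|\nabla_yX\|+C\varepsilon^{-1}\big\|\,|u|X\big\|.\tag{A.5}
$$

### A.2 Two Lemmas

**Lemma 1.** *Let $X\ge0$ have norm 1 and size at most $n$. Suppose that either $X$ is an operator with frequencies at least $\kappa$, with $E=D(X)$ and $Y=Q^*X$, or $X$ is a symbol, with $E=D_\kappa(X)$ and $Y=QX$. Then $\beta:=1-\|Y\|^2\le C\sqrt{E/\kappa}$. For every $\gamma>0$, there is a $\theta\ge0$ such that $\tilde Y=(Y-\theta)_+$ has size at most $(1+\gamma)n$ and*

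$$
\|Y-\tilde Y\|^2\le(1+1/\gamma)\,\beta.
$$

*Passing from $Y$ to $\tilde Y$ increases none of the terms in equation A.1 or A.3.*

**Proof.** The bound on $\beta$ follows from equations A.2 and A.5.

Let $\xi$ and $\upsilon$ be the decreasing rearrangements of $X$ and $Y$ on $(0,\infty)$. For an operator, this means its eigenvalues, arranged on successive unit intervals. The integral $\int_0^V\upsilon$ is the supremum of $(Y,Z)$ over $0\le Z\le1$ with integral or trace at most $V$, and likewise for $\xi$. Both $Q$ and $Q^*$ preserve these constraints, so $\int_0^V\upsilon\le\int_0^V\xi$ for all $V$. Integrating over the level sets of $\upsilon$ gives $\int\upsilon(\xi-\upsilon)\ge0$. Since $\xi$ vanishes beyond $n$,

$$
\int_n^\infty\upsilon^2\le\int(\xi-\upsilon)^2\le\int\xi^2-\int\upsilon^2=\beta.
$$

Take $\theta=\upsilon((1+\gamma)n)$. Then $\tilde Y$ has the required size and $\gamma n\theta^2\le\beta$. Hence

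$$
\|Y-\tilde Y\|^2=\int\min(\upsilon,\theta)^2\le n\theta^2+\beta\le(1+1/\gamma)\beta.
$$

For symbols, truncation decreases derivatives pointwise. For positive operators, expansion in the two eigenbases shows that $\|\Psi(B)-\Psi(B')\|\le\|B-B'\|$ whenever $\Psi$ is 1-Lipschitz with $\Psi(0)=0$. Apply this with $B'=UBU^*$ in equation 2.1. ∎

**Lemma 2.** *Let $c_0=\frac12j^2v\sqrt{\omega\zeta}$. Every even symbol $\sigma\in H^1$ of size at most $n$ satisfies, for all $K>0$,*

$$
D_K(\sigma)\ge\left(c_0K/\sqrt n-\omega^2\right)\|\sigma\|^2.
$$

**Proof.** We have

$$
D_K(\sigma\cos\phi)+D_K(\sigma\sin\phi)=D_K(\sigma)+\omega^2\|\sigma\|^2.
$$

Cut each of the two products along the zeros of its trigonometric factor. By evenness, each of the four pieces has size at most $n/2$, and each extends by zero to a function in $H^1(\mathbb R^4)$. In the coordinates $(t/\zeta,\phi/\omega,p/(vK))$, the form $D_K$ becomes the ordinary Dirichlet integral. In these coordinates, each piece is supported on Lebesgue volume at most

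$$
\frac{2\pi^2n}{v^2K^2\omega\zeta}=:\frac{\pi^2R^4}2.\tag{A.6}
$$

This is the volume of a four-dimensional ball of radius $R$. By the Faber–Krahn inequality (see Henrot, 2006), the Rayleigh quotient of each piece is at least the first Dirichlet eigenvalue of that ball, which is $j^2/R^2=c_0K/\sqrt n$. Summing over the pieces proves the claim. ∎

### A.3 Lower Bounds

It suffices to consider features $g$ whose Δ-value is at most twice the claimed asymptotic value. Linear features have $\Delta\ge v^2\kappa^2$, which eventually exceeds this bound. Theorem 1 therefore gives a real operator $B\ge0$ of norm 1 and rank at most $N$, with frequencies at least $\kappa$ and $\delta:=D(B)\le\Delta(g)$. In both regimes, $\delta/\kappa\to0$.

Fix $0<\gamma\le1$ and let $h=Q^*B$. Lemma 1 yields an even symbol $\tilde h$ of size at most $(1+\gamma)N$ with $\|\tilde h\|\to1$.

*Regime (a).* Here $\kappa\to\infty$, so $\varepsilon\to0$. Equations A.2 and A.4 give $D_\kappa(\tilde h)\le D_\kappa(h)\le(1+o(1))\delta$. By lemma 2,

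$$
\delta\ge(1-o(1))\left(\frac{c_0\kappa}{\sqrt{(1+\gamma)N}}-\omega^2\right).
$$

Since $\kappa/\sqrt N\to\infty$ and $\gamma$ is arbitrary, this is the lower bound in equation 4.4.

*Regime (b).* Put $L=\ln(N/\kappa^2)$, $K=L\sqrt N$, and $\ell=\ln(K/\kappa)=L/2+\ln L$. We first show that $\tilde h$ has little mass above frequency $K$.

By equation A.4, the values of $h$ at $t\ge\ln K-1$ depend only on entries of $B$ whose two frequencies are at least $K/e^2$. Hence

$$
K\,\|\mathbf 1_{t\ge\ln K-1}\nabla_ph\|\le C\sqrt\delta.
$$

Let $\chi(t)$ be 0 for $t\le\ln K-1$, be 1 for $t\geq\ln K$, and be linear in between. Then $D_K(\chi\tilde h)\le C$, and lemma 2 gives

$$
\left(c_0L/\sqrt2-\omega^2\right)\|\chi\tilde h\|^2\le C.
$$

Thus $\|\chi\tilde h\|\to0$.

Now let $\chi_1(t)$ be 1 for $t\le\ln K$, be 0 for $t\ge\ln K+\gamma\ell$, and be linear in between. Then $\|\chi_1\tilde h\|\to1$. Since $h$ vanishes for $t<\ln\kappa-1$, the function $\chi_1\tilde h$ is supported on a $t$-interval of length $(1+\gamma)\ell+1$. Wirtinger's inequality gives

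$$
\frac{\pi(1-o(1))}{(1+\gamma)\ell+1}\le\|\partial_t(\chi_1\tilde h)\|\le\frac{\sqrt\delta}\zeta+\frac{\|\chi\tilde h\|}{\gamma\ell}.
$$

The last term is $o(1/\ell)$. Since $\ell\sim L/2$ and $\gamma$ is arbitrary, the lower bound in equation 4.5 follows.

### A.4 Upper Bounds

*Regime (a).* Fix $\gamma>0$, put $n=N/(1+\gamma)$, and define $R$ by equation A.6 with $K=\kappa$. Then $R\to0$. Consider the ellipsoid with semi-axes $\zeta R,\omega R,v\kappa R,v\kappa R$, centered at $t=\ln\kappa+\varepsilon+\zeta R$, $\phi=0$, $p=0$. Let $\sigma$ be the normalized sum of the nonnegative first Dirichlet eigenfunction of $D_\kappa$ on this ellipsoid and its copy at $\phi=\pi$. This symbol is even, has size $n$, and satisfies $D_\kappa(\sigma)=c_0\kappa/\sqrt n$.

The frequencies of $B=Q\sigma$ lie in $[\kappa,(1+o(1))\kappa]$. Equations A.2 and A.4 therefore give $D(B)\le(1+o(1))c_0\kappa/\sqrt n$. Lemma 1 yields an energy model with at most $N$ subunits, norm tending to 1, and the same bound on $D$. Its filters still have frequencies at least $\kappa$. Letting $\gamma\to0$ proves equation 4.4.

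*Regime (b).* Define $\ell$ by $\ell^5e^{2\ell}=N/\kappa^2$, so that $\ell\sim\frac12\ln(N/\kappa^2)$, and put $M=\kappa\ell^2e^\ell$. Let $\sigma$ be the normalized multiple of

$$
\sin\left(\frac{\pi(t-\ln\kappa-1)}\ell\right)\left(1-\frac{|p|}M\right)_+\qquad\text{for }0\le t-\ln\kappa-1\le\ell,
$$

extended by zero. This symbol is even and has size $\ell M^2/2=N/2$. Moreover,

$$
\|\partial_t\sigma\|=\pi/\ell,\qquad\partial_\phi\sigma=0,\qquad\|\nabla_p\sigma\|\le C/M,
$$

so $D_\kappa(\sigma)\to0$. The frequencies of $B=Q\sigma$ lie in $[\kappa,\kappa e^{\ell+2}]$. By equations A.2 and A.4,

$$
D(B)\le\frac{\pi^2\zeta^2}{\ell^2}+\frac{C\kappa^2e^{2\ell}}{M^2}=\frac{\pi^2\zeta^2}{\ell^2}+O(\ell^{-4}).
$$

Lemma 1 with $\gamma=1$ yields an energy model in $\mathcal F_{N,\kappa}$ with norm tending to 1 and the same bound on $D$. This proves equation 4.5. ∎
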